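# Prox-method with rate of convergence $\tilde O(m/N^2)$ for Lipschitz monotone variational inequalities that are potential in all but $m$ directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nemirovski's prox-method solves a Lipschitz monotone variational inequality with error $O(1/N)$ after $N$ evaluations of the operator. We refine this estimate, for every norm and prox-function, to $O(\min\{1/N,\ (m+1)\ln^3N/N^2\})$. Here $m$ is the codimension of a known subspace along which the operator is a gradient. For a smooth convex-concave saddle point problem one can take for $m$ the smaller of the two dimensions. The bound counts operator evaluations only. We prove that, for deterministic methods in the large-scale Euclidean setup, it is optimal on this class of monotone operators for every $m$, up to logarithmic factors. For saddle point problems whose oracle also returns function values, we give a version that uses only ordinary prox-mappings and an $m$-dimensional cutting plane method.

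**Key words.** variational inequality, saddle point problem, prox-method, cutting plane method, acceleration, oracle complexity

**AMS subject classifications.** 90C25, 90C47, 90C60

## 1. Introduction

The starting point of this paper is Nemirovski's prox-method [13], now known as Mirror Prox. Let $F$ be a monotone operator on a convex compact set $Z$, Lipschitz continuous with constant $L$. Let $Z$ carry a prox-function with modulus of strong convexity $\alpha$ and Bregman radius $\Theta$. Theorem 3.2 of [13] states that the variational inequality (v.i.) given by $Z,F$ can be solved within accuracy $\epsilon$ by $O(\kappa)$ evaluations of $F$, where

$$\kappa=\frac{L\Theta}{\alpha\epsilon}.$$

In general this cannot be improved, even for bilinear saddle point problems [12]. On the other hand, when $F$ is a gradient, $O(\sqrt\kappa)$ evaluations suffice.

We determine, up to logarithms, what deterministic methods can achieve between these two cases. Suppose that $F$ is a gradient along the translates of a known subspace of codimension $m$. Every operator has this property with $m$ equal to the dimension of the space, and gradients have it with $m=0$. The operator of any smooth convex-concave function $f(x,y)$ has it with $m=\min\{\dim x,\dim y\}$, however the variables are coupled. Our main result, Theorem 3.2, is that

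$$O(1)\left[M+\sqrt{M\kappa}\,\ln\left(2+\frac{\kappa}{M}\right)\right],\qquad M=1+m\ln(16\kappa),\tag{1.1}$$

evaluations suffice when $\kappa\ge1$. The set, the norm and the prox-function are arbitrary, and the accuracy measures are those of [13]. Theorem 4.1 gives a lower bound for deterministic methods that matches, up to logarithmic factors, the better of (1.1) and $O(\kappa)$.

The closest earlier results concern problems with a small block of variables. They run a cutting plane method in the small block and answer each of its queries by an accelerated method in the large block; see Gladin et al. [4] and Xu [21]. The costs of the two methods multiply. With logarithms omitted and $1\le m\le\kappa$, the comparison is as follows.

| Method | Evaluations |
|---|---|
| Mirror Prox [13] | $\kappa$ |
| Nested cutting plane and accelerated methods, saddle point case | $m\sqrt\kappa$ |
| This paper | $\sqrt{m\kappa}$ |

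We gain the factor $\min\{\sqrt m,\sqrt{\kappa/m}\}$ over the better of the earlier bounds. At $m=\sqrt\kappa$, for instance, both of them are of order $\kappa$, while ours is $\kappa^{3/4}$. Other known ways to improve on Mirror Prox rely on different structure: an explicit splitting of $F$ into a gradient and a small remainder [3], bilinearity [5], or a domain that is small compared with the unit ball of the norm [9]. To the best of our knowledge, (1.1) is new even for Euclidean saddle point problems.

The idea behind (1.1) is that the roughly $m$ cuts can share the single budget $\Theta$, whereas a nested scheme spends it anew on every cut. We use one potential that combines volume in the $m$ exceptional directions with the prox-function in the others. A prox-step of length about $\Theta/(m\epsilon)$ reduces this potential by a constant factor. The step takes place in an affine subspace on which $F$ is a gradient, so it costs only about $\sqrt{\kappa/m}$ evaluations.

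The building blocks are classical: the center of gravity method (see [15]), accuracy certificates [14], and accelerated gradient methods [1, 16, 20]. The use of the Prékopa–Leindler inequality in Lemma 2.1 follows Maurey [11] and Bobkov and Ledoux [2].

Two limitations should be stated. First, the auxiliary problems of the general method involve $m$-dimensional integrals, and we do not bound their arithmetic cost. Second, the lower bound concerns deterministic methods and the whole class of operators just described. We do not prove that $\sqrt{m\kappa}$ is optimal for randomized methods or for the subclass of saddle point problems.

Section 2 states the problem and analyzes a conceptual method. Section 3 carries out its step and proves (1.1). Section 4 contains the lower bound. Section 5 gives an implementable version for saddle point problems, and Section 6 lists examples. Throughout, $O(1)$ denotes a positive absolute constant.

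## 2. The problem and the conceptual method

### 2.1. The problem

Let $Z$ be a convex compact set, not a singleton, in a finite-dimensional Euclidean space $E$. Let $\|\cdot\|$ be a norm on $E$, with conjugate norm $\|\cdot\|_*$. The operator $F:Z\to E$ satisfies, for some $L>0$ and all $z,z'\in Z$,

$$\|F(z)-F(z')\|_*\le L\|z-z'\|,\qquad \langle F(z)-F(z'),z-z'\rangle\ge0.\tag{2.1}$$

We fix $z_0\in Z$ and a continuously differentiable function $\omega$ on $Z$, strongly convex with modulus $\alpha$ with respect to $\|\cdot\|$. Put

$$V(z)=\omega(z)-\omega(z_0)-\langle\omega'(z_0),z-z_0\rangle,\qquad \Theta=\max_Z V.$$

The error of a point $\hat z\in Z$ is

$$\epsilon(\hat z)=\max_{z\in Z}\langle F(z),\hat z-z\rangle.$$

In the *saddle point case*, $Z=X\times Y$ and $F=(f'_x,-f'_y)$ for a convex-concave $f$. There we also use

$$\epsilon_f(\hat x,\hat y)=\max_{y\in Y}f(\hat x,y)-\min_{x\in X}f(x,\hat y).$$

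Let $E_0\subset E$ be a linear subspace. The sets $Z\cap(z+E_0)$, $z\in Z$, are called *fibers*. We say that $F$ is *potential along $E_0$* if on every fiber there is a function $\phi$ such that

$$\phi(v)-\phi(u)=\int_0^1\langle F(u+\tau(v-u)),v-u\rangle\,d\tau$$

for all $u,v$ in that fiber. By (2.1), such a function satisfies

$$0\le\phi(v)-\phi(u)-\langle F(u),v-u\rangle\le\frac L2\|v-u\|^2.\tag{2.2}$$

In Sections 2 and 3, $F$ is potential along a known subspace $E_0=\ker Q$, where $Q:E\to\mathbf R^m$ is linear and onto. A method knows $Z,\omega,\alpha,L,Q$ and can evaluate $F$ at points of $Z$. It needs no values of $\phi$. In the saddle point case we can take $Q(x,y)=y$ and $\phi=f(\cdot,y)$, or $Q(x,y)=x$ and $\phi=-f(x,\cdot)$.

For $w_1,\dots,w_t\in Z$, define the *resolution*

$$\mathrm{Res}_t=\max_{z\in Z}\min_{i\le t}\langle F(w_i),w_i-z\rangle.$$

By the minimax theorem there are weights $\lambda_i\ge0$, summing to one, such that $\sum_i\lambda_i\langle F(w_i),w_i-z\rangle\le\mathrm{Res}_t$ on $Z$. They depend only on the observed values of $F$. The point $\hat z=\sum_i\lambda_iw_i$ satisfies

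$$\epsilon(\hat z)\le\mathrm{Res}_t,\qquad\text{and in the saddle point case}\quad\epsilon_f(\hat z)\le\mathrm{Res}_t.\tag{2.3}$$

The first inequality follows from monotonicity. The second follows from Jensen's inequality and from $f(x_i,y)-f(x,y_i)\le\langle F(w_i),w_i-(x,y)\rangle$, where $w_i=(x_i,y_i)$.

### 2.2. The averaged prox-function

Volumes and integrals below are taken with respect to Lebesgue measure on the affine hull of $QZ$, whose dimension is at most $m$. If this hull is a point, we use the unit mass. We need two standard facts.

* *Prékopa–Leindler inequality* [18]. If nonnegative integrable functions satisfy $h(\frac{y+y'}2)\ge\sqrt{h_+(y)h_-(y')}$ for all $y,y'$, then $\int h\ge\sqrt{\int h_+\int h_-}$.
* *Grünbaum's inequality* (see [10]). If a log-concave probability density has mean $\bar y$, then every set $\{y:\langle\nu,y-\bar y\rangle\ge0\}$ has probability at least $1/e$.

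Fix $\beta>0$ and a convex compact set $K\subset Z$ with $\operatorname{vol}(QK)>0$. For $\theta\in E$ and $y\in QK$, put

$$s(\theta,y)=\max\{\langle\theta,z\rangle-V(z):z\in K,\ Qz=y\},$$

$$\Psi(\theta)=\frac1\beta\ln\int_{QK}e^{\beta s(\theta,y)}dy,\qquad W(K)=\int_{QK}e^{\beta s(0,y)}dy.$$

The quantity $W(K)$ is our potential; we set $W(K)=0$ if $\operatorname{vol}(QK)=0$. The function $s(0,\cdot)$ is concave, so $p(y)=e^{\beta s(0,y)}/W(K)$ is a log-concave density on $QK$. Let $\bar y$ be its mean, and define

$$\Phi(\theta)=\inf_{\nu\in\mathbf R^m}\left[\Psi(\theta+Q^T\nu)-\langle\nu,\bar y\rangle\right]-\Psi(0),\qquad \chi_K(z)=\sup_\theta\left[\langle\theta,z\rangle-\Phi(\theta)\right].$$

We call $\chi_K$ the *averaged prox-function* of $K$.

**Lemma 2.1.** *The function $\Phi$ is finite and convex. The function $\chi_K$ is closed, is strongly convex with modulus $\alpha$, and has minimum $0$. Its domain lies in the fiber $\{z\in Z:Qz=\bar y\}$.*

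*Proof.* The function $\Psi$ is finite. It is convex by Hölder's inequality, since $s$ is convex in $\theta$. Take $\bar z\in\partial\Psi(0)$. Then $Q\bar z$ is a subgradient at $\nu=0$ of

$$\nu\mapsto\Psi(Q^T\nu)=\Psi(0)+\beta^{-1}\ln\int e^{\beta\langle\nu,y\rangle}p(y)\,dy.$$

This function has gradient $\bar y$ at $0$, so $Q\bar z=\bar y$. Consequently $\Phi(\theta)\ge\langle\theta,\bar z\rangle$. Taking $\nu=0$ in the definition of $\Phi$ gives

$$\Phi(\theta)\le\Psi(\theta)-\Psi(0)\le\max_{z\in K}\langle\theta,z\rangle.$$

Thus $\Phi$, a partial infimum of a convex function, is finite and convex, with $\Phi(0)=0$. Its conjugate $\chi_K$ is closed and nonnegative, vanishes at $\bar z$, and has its domain in $K$. We also have $\Phi(Q^T\nu)\le\langle\nu,\bar y\rangle$ for every $\nu$. Hence $\chi_K(z)=\infty$ unless $Qz=\bar y$.

It remains to prove strong convexity. Fix $\theta,\xi\in E$ and $y_\pm\in QK$, and let $z_\pm$ attain the maximum in $s(\theta\pm\xi,y_\pm)$. Using the midpoint of $z_+$ and $z_-$, we get

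$$\begin{aligned}
&s\left(\theta,\tfrac{y_++y_-}2\right)-\tfrac12\left[s(\theta+\xi,y_+)+s(\theta-\xi,y_-)\right]\\
&\qquad\ge-\tfrac12\langle\xi,z_+-z_-\rangle+\tfrac\alpha8\|z_+-z_-\|^2\ge-\frac{\|\xi\|_*^2}{2\alpha}.
\end{aligned}$$

The Prékopa–Leindler inequality now gives

$$\Psi(\theta+\xi)+\Psi(\theta-\xi)\le2\Psi(\theta)+\|\xi\|_*^2/\alpha.$$

The same inequality holds for $\Phi$, as one sees by using the same $\nu$ in all three terms. Therefore, for all $u,v,\theta,\xi$,

$$\chi_K(u)+\chi_K(v)\ge\langle\theta,u+v\rangle-2\Phi(\theta)+\langle\xi,u-v\rangle-\|\xi\|_*^2/\alpha.$$

Maximizing over $\theta$ and $\xi$ yields

$$\chi_K(u)+\chi_K(v)\ge2\chi_K\left(\tfrac{u+v}2\right)+\tfrac\alpha4\|u-v\|^2.$$

For $u,v$ in the domain, the function $\tau\mapsto\chi_K(u+\tau(v-u))-\frac\alpha2\tau^2\|v-u\|^2$ is thus midpoint convex on $[0,1]$. It is bounded, and so it is convex. □

The next lemma shows that one prox-step with respect to $\chi_K$ produces a good cut.

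**Lemma 2.2.** *Let $\epsilon>0$ and $\gamma=6/(\beta\epsilon)$. Suppose that $w\in Z$ satisfies*

$$\gamma\langle F(w),w-z\rangle\le\chi_K(z)\qquad\forall z\in E.\tag{2.4}$$

*Then the set $K_+=\{z\in K:\langle F(w),w-z\rangle\ge\epsilon/2\}$ satisfies $W(K_+)\le e^{-1/4}W(K)$.*

*Proof.* Put $\theta=-\gamma F(w)$. Since $\Phi$ is the conjugate of $\chi_K$, (2.4) says that $\Phi(\theta)\le\langle\theta,w\rangle$. Hence there is $\nu$ with

$$\Psi(\theta+Q^T\nu)-\langle\nu,\bar y\rangle-\langle\theta,w\rangle\le\Psi(0)+1/\beta.\tag{2.5}$$

Let $H=\{y:\langle\nu,y-\bar y\rangle\ge0\}$. If $z\in K_+$ and $y=Qz\in H$, then

$$\begin{aligned}
-V(z)&\le-V(z)+\left[\langle\theta,z-w\rangle-3/\beta\right]+\langle\nu,y-\bar y\rangle\\
&\le s(\theta+Q^T\nu,y)-\langle\nu,\bar y\rangle-\langle\theta,w\rangle-3/\beta.
\end{aligned}$$

By (2.5), the part of the integral $W(K_+)$ over $H$ is at most $e^{-2}W(K)$. The remaining part is at most $(1-1/e)W(K)$, by $K_+\subset K$ and Grünbaum's inequality. Finally, $1-e^{-1}+e^{-2}<0.77<e^{-1/4}$. □

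### 2.3. The method

Let $\epsilon>0$ be such that $\kappa=L\Theta/(\alpha\epsilon)\ge1$. Set

$$M=1+m\ln(16\kappa),\qquad\beta=\frac M\Theta,\qquad\gamma=\frac{6\Theta}{M\epsilon},\qquad B=\frac{4L\Theta}\alpha.$$

**Conceptual method.**

*Initialization.* Compute $F(z_0)$ and a minimizer $z^\circ$ of $\langle F(z_0),\cdot\rangle$ on $Z$. Put
$$K_0=\{z\in Z:\langle F(z_0),z-z^\circ\rangle\le B\}.$$

*Step $t=1,2,\dots$* Find $w_t$ satisfying (2.4) with $K=K_{t-1}$. If $\mathrm{Res}_t\le\epsilon$, output the point $\hat z$ of (2.3) and stop. Otherwise put
$$K_t=\{z\in K_{t-1}:\langle F(w_t),w_t-z\rangle\ge\epsilon/2\}.$$

The purpose of $K_0$ is to keep the size of $F$, which (2.1) does not control, out of the estimates.

**Proposition 2.3.** *Every set $K_t$ built by the method satisfies $\operatorname{vol}(QK_t)>0$. The method stops after at most $8M+1$ steps.*

*Proof.* The set $K_0$ contains a homothetic copy of $Z$ with center $z^\circ$, so $\operatorname{vol}(QK_0)>0$.

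Every point of $Z$ is within distance $\sqrt{2\Theta/\alpha}$ of $z_0$. Hence

$$|\langle F(w)-F(z_0),z-z'\rangle|\le B\qquad\forall w,z,z'\in Z.$$

This has two consequences for the affine functions $l_i(z)=\langle F(w_i),w_i-z\rangle$. First, $l_i(z)<l_i(z^\circ)$ for $z\in Z\setminus K_0$, so the maximum defining $\mathrm{Res}_t$ is attained in $K_0$. Second, each $l_i$ varies by at most $2B$ on $K_0$.

Suppose that the method does not stop at step $t$. Then some $u\in K_0$ has $l_i(u)>\epsilon$ for all $i\le t$. With $\eta=\epsilon/(4B)=1/(16\kappa)$, it follows that

$$u+\eta(K_0-u)\subset K_t.$$

Thus $\operatorname{vol}(QK_t)\ge\eta^m\operatorname{vol}(QK_0)>0$. Since $0\le V\le\Theta$, Lemma 2.2 gives

$$e^{-\beta\Theta}\eta^m\operatorname{vol}(QK_0)\le W(K_t)\le e^{-t/4}W(K_0)\le e^{-t/4}\operatorname{vol}(QK_0).$$

Therefore $t\le4[\beta\Theta+m\ln(16\kappa)]\le8M$. □

## 3. From the conceptual method to the complexity bound

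Condition (2.4) is the analogue of the step condition (2.9) of [13]. There it is met with two evaluations of $F$, for a stepsize of order $\alpha/L$. Our stepsize is about $\kappa/M$ times larger. We can afford it because the domain of $\chi_K$ lies in a single fiber.

**Lemma 3.1.** *Let $\chi$ be a closed function, strongly convex with modulus $\alpha$, with minimum $0$ and with domain in one fiber. Let $\gamma>0$ and $q=2\gamma L/\alpha$. With at most*

$$3+3(1+\sqrt q)\ln(1+q)$$

*evaluations of $F$, one can find a point $w\in Z$ and the value $F(w)$ such that $\gamma\langle F(w),w-z\rangle\le\chi(z)$ for all $z$.*

*Proof.* Let $\phi$ be the potential on the fiber, and put $G=2\gamma\phi+\chi$. We apply an accelerated method to $G$ and then convert its guarantee into the required inequality.

*The accelerated method.* Start with $A_0=0$ and $x_0=v_0=\operatorname{argmin}\chi$. For $j\ge1$, define $a_j>0$ and $A_j=A_{j-1}+a_j$ by the equation $qa_j^2=A_j(1+A_{j-1})$. With $\tau_j=a_j/A_j$, put

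$$u_j=(1-\tau_j)x_{j-1}+\tau_jv_{j-1},\qquad v_j=\operatorname{argmin}\psi_j,\qquad x_j=(1-\tau_j)x_{j-1}+\tau_jv_j,$$

where

$$\psi_j=(1+A_j)\chi+2\gamma\sum_{i\le j}a_i\phi_i,\qquad\phi_i(z)=\phi(u_i)+\langle F(u_i),z-u_i\rangle.$$

All these points lie in the domain of $\chi$. They do not depend on the constants $\phi(u_i)$, so an iteration costs one evaluation of $F$.

We claim that $A_jG(x_j)\le\min\psi_j$. This is true for $j=0$. Assume it for $j-1$. Strong convexity of $\psi_{j-1}$ gives the first inequality below. The second uses $\phi\ge\phi_j$, convexity of $\chi$, and $x_j-u_j=\tau_j(v_j-v_{j-1})$:

$$\begin{aligned}
\psi_j(v_j)&\ge A_{j-1}G(x_{j-1})+\frac{\alpha(1+A_{j-1})}2\|v_j-v_{j-1}\|^2+a_j\left[2\gamma\phi_j(v_j)+\chi(v_j)\right]\\
&\ge A_j\left[2\gamma\phi_j(x_j)+\chi(x_j)+\frac{q\alpha}2\|x_j-u_j\|^2\right].
\end{aligned}$$

Since $q\alpha=2\gamma L$, the last expression is at least $A_jG(x_j)$ by (2.2). This proves the claim.

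We have $A_1=1/q$ and $A_j\ge(1+q^{-1/2})A_{j-1}$. Also $\ln(1+q^{-1/2})\ge1/(1+\sqrt q)$. So the first index $J$ with $A_J\ge(1+q)^2$ satisfies

$$J\le2+3(1+\sqrt q)\ln(1+q).$$

We take $w=x_J$ and evaluate $F(w)$.

*The inequality.* Write $A=A_J$ and $\gamma'=2\gamma A/(1+A)$, so that $\gamma\le\gamma'\le2\gamma$. Let $w_*$ minimize $\tilde G=\gamma'\phi+\chi$, and put $\Delta=\tilde G(w)-\tilde G(w_*)$ and $\delta=\|w-w_*\|$. The claim gives $AG(w)\le\psi_J(w_*)\le(1+A)\tilde G(w_*)$. Together with strong convexity of $\tilde G$, this yields

$$\frac\alpha2\delta^2\le\Delta\le\frac{\chi(w)}{1+A}.\tag{3.1}$$

By (2.2) and first-order optimality, $w_*$ also minimizes $\gamma'\langle F(w_*),\cdot\rangle+\chi$. For $z$ in the domain of $\chi$, put $r=\|z-w_*\|$. Then

$$\begin{aligned}
\gamma'\langle F(w_*),w_*-z\rangle-\chi(z)&\le-\chi(w_*)-\tfrac\alpha2r^2,\\
\gamma'\langle F(w_*),w-w_*\rangle&\le\gamma'[\phi(w)-\phi(w_*)]=\Delta-\chi(w)+\chi(w_*),\\
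\gamma'\langle F(w)-F(w_*),w-z\rangle&\le q\alpha\delta(\delta+r).
\end{aligned}$$

Add these inequalities, maximize over $r$, and apply (3.1):

$$\gamma'\langle F(w),w-z\rangle-\chi(z)\le\Delta-\chi(w)+\left(q+\tfrac{q^2}2\right)\alpha\delta^2\le(1+q)^2\Delta-\chi(w)\le0.$$

Since $\gamma\le\gamma'$ and $\chi\ge0$, the same inequality holds with $\gamma$ in place of $\gamma'$. □

**Theorem 3.2.** *Let $F$ satisfy (2.1) and be potential along a known subspace of codimension $m\ge0$.*

(i) *Let $\kappa=L\Theta/(\alpha\epsilon)\ge1$ and $M=1+m\ln(16\kappa)$. The conceptual method, with its steps carried out by Lemma 3.1, is deterministic and finds $\hat z\in Z$ with $\epsilon(\hat z)\le\epsilon$. The number of evaluations of $F$ is at most*

$$O(1)\left[M+\sqrt{M\kappa}\,\ln\left(2+\frac\kappa M\right)\right].$$

(ii) *For every $N\ge2$ there is a deterministic method that evaluates $F$ at most $N$ times and guarantees*

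$$\epsilon(\hat z)\le O(1)\,\frac{L\Theta}\alpha\,\min\left\{\frac1N,\ \frac{(m+1)\ln^3N}{N^2}\right\}.\tag{3.2}$$

*In the saddle point case both statements hold with $m=\min\{\dim x,\dim y\}$, and also with $\epsilon_f$ in place of $\epsilon(\cdot)$.*

*Proof.* (i) By Lemma 2.1, we may apply Lemma 3.1 to $\chi_{K_{t-1}}$, with $q=12\kappa/M$. By Proposition 2.3, the number of evaluations is at most

$$1+(8M+1)\left[3+3(1+\sqrt q)\ln(1+q)\right].$$

Since $\ln(1+q)\le\sqrt q$, this has the stated order. The accuracy follows from (2.3).

(ii) Put $\kappa=cN^2/((m+1)\ln^3N)$, where $c\in(0,\ln^32)$ is a small absolute constant. If $\kappa\le N$, then $\lfloor N/2\rfloor$ steps of Mirror Prox give (3.2), because their error is at most $\sqrt2L\Theta/(\alpha\lfloor N/2\rfloor)$ [13, Theorem 3.2].

If $\kappa>N$, apply (i) with $\epsilon=L\Theta/(\alpha\kappa)$. In this case $(m+1)\ln^3N<cN$ and $\kappa\le N^2$. Hence $M\le O(1)(m+1)\ln N$, and the number of evaluations is at most $O(1)(c+\sqrt c)N$. This is at most $N$ when $c$ is small enough. □

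## 4. Optimality

In this section $|\cdot|$ is the Euclidean norm. We use the Euclidean setup $\omega(z)=|z|^2/2$, $\alpha=1$, $z_0=0$.

**Theorem 4.1.** *There is an absolute constant $c_0>0$ with the following property. For all $m\ge0$ and $N\ge2$ there is a product $Z=X\times Y$ of Euclidean balls centered at the origins of $\mathbf R^{5N}$ and $\mathbf R^m$ for which the following holds. For every $L>0$ and every deterministic method that makes at most $N$ evaluations, there is an operator $F$, satisfying (2.1) and potential along $\mathbf R^{5N}\times\{0\}$, on which the output $\hat z\in Z$ of the method has*

$$\epsilon(\hat z)\ge c_0L\Theta\min\left\{\frac1N,\ \frac{m+1}{N^2\ln N}\right\}.$$

Thus (3.2) is optimal for deterministic methods up to a factor $O(\ln^4N)$.

The hard operator consists of about $R$ chains of length $\ell$ in the variable $x$, with $R\ell\approx N$. Completing a chain reveals a direction in the variable $y$, and this direction switches on the next chain. Chains with adaptively chosen coordinates go back to [15], and shift operators are the standard hard instances for fixed point problems (see [17]).

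Two additional devices are needed. An unfinished chain must reveal nothing about the next direction, without destroying monotonicity (Lemma 4.2). Also, the directions in $y$ must stay hidden from far more than $m$ queries, so they cannot be chosen orthogonal to the queries (Lemma 4.4).

We use *Kirszbraun's theorem* [6]: a nonexpansive map from a subset of a Euclidean space into a Euclidean space has a nonexpansive extension to the whole space.

### 4.1. One chain

For $\xi\in\mathbf R^\ell$, put

$$b=\xi_1/\sqrt\ell,\qquad d=(\xi_{j+1}-\xi_j)_{j<\ell}.$$

The linear map $\xi\mapsto(b,d)$ has norm at most $\sqrt5$. By the Cauchy–Schwarz inequality,

$$\xi_\ell=0\quad\Longrightarrow\quad|b|\le|d|.\tag{4.1}$$

Let $\Pi$ be the projector onto the cone $\{(u,d):u\ge|d|\}$. The first component of $\Pi(u,d)$ is $\max\{u,(u+|d|)/2,0\}$, and the second is a scalar multiple of $d$. For an *input* $a\in\mathbf R$, define

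$$(\pi,\pi')=\Pi(a-b,d),\qquad P(\xi,a)=\tfrac12\left(\pi^2+|\pi'|^2\right),\qquad o(\xi,a)=\max\{a-2\pi,0\}.$$

We call $o$ the *output* of the chain. Recall that $\frac12|\Pi(\cdot)|^2$ is continuously differentiable with gradient $\Pi$. Below, $\Delta$ denotes the difference between the values of a quantity at two arbitrary arguments.

**Lemma 4.2.**

(a) *$\langle\Delta\nabla_\xi P,\Delta\xi\rangle\ge\frac14\left[(\Delta o)^2-(\Delta a)^2\right]$.*

(b) *Let $i\le\ell$, and let $\xi_j=0$ for all $j\ge i$. Then $o(\xi,a)=0$, and the coordinates $j>i$ of $\nabla_\xi P(\xi,a)$ vanish.*

(c) *If $a\ge0$ and $\xi=a\sqrt\ell\,(1,\dots,1)$, then $\nabla_\xi P(\xi,a)=0$ and $o(\xi,a)=a$.*

*Proof.* (a) The projector is firmly nonexpansive, so

$$\begin{aligned}
\langle\Delta\nabla_\xi P,\Delta\xi\rangle&=\langle\Delta(\pi,\pi'),\Delta(a-b,d)\rangle-\Delta\pi\,\Delta a\\
&\ge(\Delta\pi)^2-\Delta\pi\,\Delta a=\tfrac14\left[(\Delta(a-2\pi))^2-(\Delta a)^2\right].
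\end{aligned}$$

It remains to note that $|\Delta o|\le|\Delta(a-2\pi)|$.

(b) By (4.1), $2\pi\ge a-b+|d|\ge a$, so $o=0$. The vector $\pi'$ is a multiple of $d$, whose coordinates $j\ge i$ vanish. This gives the statement about the gradient.

(c) Here $(a-b,d)=0$. □

### 4.2. The family of operators

Let $k=\lceil32\ln(2N)\rceil$, and assume for now that $m\ge2k$. Put

$$R=\min\left\{N,\left\lfloor\frac m{2k}\right\rfloor\right\},\qquad\ell=\left\lceil\frac NR\right\rceil,\qquad\rho=\sqrt{1-\frac1{4R}},\qquad r_c=\frac{\rho^{2(c-1)}}{\sqrt{2R}}.$$

Then $N\le R\ell\le2N$. By Bernoulli's inequality, $r_1/2\le r_c\le r_1$ for $1\le c\le2R+1$. Let $X$ have radius $\ell$ and $Y$ radius $1$, so that $\Theta\le\ell^2$.

Fix $2R$ disjoint groups of $k$ coordinates in $\mathbf R^m$. A *key* is a sequence $\sigma=(v_1,\dots,v_{2R})$ in which $v_c$ has entries $\pm k^{-1/2}$ on the $c$-th group and zeros elsewhere. The vectors of a key are orthonormal. Put

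$$y(\sigma)=\sum_{c\le2R}r_cv_c\in Y,\qquad g^*=(\rho r_c)_{c\le2R}\in\mathbf R^{2R}.$$

An operator of our family is specified by

* a key $\sigma$;
* a nonexpansive map $g:\mathbf R^m\to\mathbf R^{2R}$ with $g(y(\sigma))=g^*$;
* orthonormal vectors $e_1,\dots,e_{2R\ell}$ in $\mathbf R^{5N}$.

Chain $c$ has coordinates $\xi^c(x)=(\langle e_{(c-1)\ell+j},x\rangle)_{j\le\ell}$, input $a_c(y)=\rho g_c(y)$, and output $o_c=o(\xi^c(x),a_c(y))$. We define $F=(F_x,F_y)$ by

$$F_x=\nabla_x\sum_{c\le2R}P(\xi^c(x),a_c(y)),\qquad F_y=\frac12\Big(y-r_1v_1-\sum_{c<2R}o_cv_{c+1}\Big).\tag{4.2}$$

By construction, $F$ is potential along $\mathbf R^{5N}\times\{0\}$.

**Lemma 4.3.** *The operator (4.2) satisfies (2.1) with $L=7$. For every $\hat z=(\hat x,\hat y)\in Z$,*

$$\epsilon(\hat z)\ge\frac{|\hat y-y(\sigma)|^2}{64R}.$$

*Proof.* Write $o=(o_c)_{c\le2R}$. Taken together, the arguments of the $2R$ projectors form a $\sqrt6$-Lipschitz function of $(x,y)$. So $F_x$ is $\sqrt{30}$-Lipschitz, $o$ is $(1+2\sqrt6)$-Lipschitz, and $F_y$ is $(1+\sqrt6)$-Lipschitz. Hence $F$ is $7$-Lipschitz.

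By Lemma 4.2(a),

$$\langle\Delta F_x,\Delta x\rangle\ge\tfrac14\left(|\Delta o|^2-\rho^2|\Delta y|^2\right).$$

Moreover,

$$\langle\Delta F_y,\Delta y\rangle\ge\tfrac12|\Delta y|^2-\tfrac12|\Delta o||\Delta y|\ge\tfrac14\left(|\Delta y|^2-|\Delta o|^2\right).$$

Adding, we get $\langle\Delta F,\Delta z\rangle\ge|\Delta y|^2/(16R)$.

Let $x^*$ be the point in the span of the $e_j$ with $\xi^c(x^*)=r_{c+1}\sqrt\ell\,(1,\dots,1)$ for all $c$. Then $|x^*|\le\ell$. Since $a_c(y(\sigma))=r_{c+1}$, Lemma 4.2(c) shows that $z^*=(x^*,y(\sigma))\in Z$ is a zero of $F$. For $u=(\hat z+z^*)/2$ we obtain

$$\epsilon(\hat z)\ge\langle F(u),\hat z-u\rangle=\langle F(u)-F(z^*),u-z^*\rangle\ge\frac{|\hat y-y(\sigma)|^2}{64R}.\qquad\square$$

### 4.3. Keeping the key hidden

Suppose that $v_1,\dots,v_t$ have been fixed, with $t\le R$. Let $\mu_t$ be the uniform distribution on the keys that begin with these vectors, and put

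$$p=\sum_{c\le t}r_cv_c,\qquad D^2=\sum_{t<c\le2R}r_c^2\ge\frac18.$$

Call a set $S$ of such keys *large* if $\mu_t(S)\ge1/(2N)$. Let $p_S$ be the average of $y(\sigma)$ over $S$. For every large $S$,

$$|p_S-p|^2\le\frac{\ln(2N)}{Rk}\le\frac1{32R}\le(1-\rho^2)D^2.\tag{4.3}$$

Indeed, let $u$ be a unit vector. Under $\mu_t$, the variable $\langle u,y(\sigma)-p\rangle$ is a sum of independent random signs whose squared coefficients add up to at most $1/(2Rk)$. Jensen's inequality therefore gives

$$e^{\lambda\langle u,p_S-p\rangle}\le2Ne^{\lambda^2/(4Rk)}\qquad\forall\lambda>0.$$

Optimizing over $\lambda$ and $u$ proves the first inequality in (4.3). The other two follow from the choice of parameters.

Since $|y(\sigma)-p|=D$ for all these keys, we also have, for every $y$,

$$\operatorname*{avg}_{\sigma\in S}|y-y(\sigma)|^2=|y-p_S|^2+D^2-|p_S-p|^2.\tag{4.4}$$

We identify $\mathbf R^t$ with the span of the first $t$ coordinate vectors of $\mathbf R^{2R}$. A finite list of pairs $(y^i,g^i)\in\mathbf R^m\times\mathbf R^t$ is *consistent* with a set $\mathcal A$ of keys if

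$$|g^i-g^j|\le|y^i-y^j|,\qquad|g^i-g^*|\le|y^i-y(\sigma)|\qquad\forall i,j,\ \forall\sigma\in\mathcal A.$$

**Lemma 4.4.** *Let a list be consistent with a set $\mathcal A$ of keys beginning with $v_1,\dots,v_t$. For every $\tilde y\in\mathbf R^m$ there are $\tilde g\in\mathbf R^t$ and $\mathcal A'\subset\mathcal A$, with $\mu_t(\mathcal A\setminus\mathcal A')<1/(2N)$, such that the list extended by $(\tilde y,\tilde g)$ is consistent with $\mathcal A'$.*

*Proof.* Let $g^\circ$ be the projection of $g^*$ onto $\mathbf R^t$. For a large $S\subset\mathcal A$, inequality (4.3) allows us to define

$$\hat p_S=\left(p_S,\ \sqrt{(1-\rho^2)D^2-|p_S-p|^2}\right)\in\mathbf R^{m+1}.$$

For $h\in\mathbf R^t$ we have $|h-g^*|^2=|h-g^\circ|^2+\rho^2D^2$. Together with (4.4), this gives

$$|h-g^*|^2-\operatorname*{avg}_{\sigma\in S}|y-y(\sigma)|^2=|h-g^\circ|^2-|(y,0)-\hat p_S|^2.\tag{4.5}$$

Consider the map that sends each $(y^i,0)$ to $g^i$ and every $\hat p_S$ to $g^\circ$. By consistency and (4.5), it is well defined and nonexpansive, with values in $\mathbf R^t$. Extend it by Kirszbraun's theorem, and let $\tilde g\in\mathbf R^t$ be its value at $(\tilde y,0)$. Then $|\tilde g-g^i|\le|\tilde y-y^i|$ for all $i$. By (4.5),

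$$|\tilde g-g^*|^2\le\operatorname*{avg}_{\sigma\in S}|\tilde y-y(\sigma)|^2\qquad\text{for every large }S\subset\mathcal A.$$

Hence the set of $\sigma\in\mathcal A$ with $|\tilde g-g^*|>|\tilde y-y(\sigma)|$ is not large. Remove it to obtain $\mathcal A'$. □

*Proof of Theorem 4.1.* By scaling $F$ we may assume $L=7$. We may also assume that the method makes exactly $N$ queries.

*The case $m\ge2k$.* We build the operator while the method runs. We maintain a list of pairs and a set $\mathcal A$ of keys consistent with it. Initially the list is empty and $\mathcal A$ contains all keys.

Query $i$ belongs to stage $t=\lceil i/\ell\rceil\le R$. At the start of stage $t$ we fix $v_t$ and retain in $\mathcal A$ only the keys with this $t$-th vector. By averaging, $v_t$ can be chosen so that the new value $\mu_t(\mathcal A)$ is at least the old value $\mu_{t-1}(\mathcal A)$.

On receiving the query $(x^i,y^i)$, we choose a unit vector $e_i$ orthogonal to $x^1,\dots,x^i$ and to $e_1,\dots,e_{i-1}$. We then apply Lemma 4.4 to $y^i$, which gives $g^i\in\mathbf R^t$ and a new set $\mathcal A$. We commit to $g(y^i)=g^i$.

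These choices already determine the value of (4.2) at the query, because all $e_j$ with $j\ge i$ will be orthogonal to $x^i$:

* Chains $c>t$ have zero coordinates and zero input. They contribute nothing, by Lemma 4.2(c).
* Chain $t$ has zero output, and its gradient involves only vectors $e_j$ with $j\le i$, by Lemma 4.2(b).
* Chains $c<t$ involve only vectors $e_j$ with $j<i$. Their outputs multiply the known vectors $v_2,\dots,v_t$.

We return this value to the method.

After $N$ queries we have $\mu_t(\mathcal A)\ge1/2$, and the method outputs $(\hat x,\hat y)$. By (4.3) and (4.4), some $\sigma\in\mathcal A$ satisfies

$$|\hat y-y(\sigma)|^2\ge\frac18-\frac1{32}\ge\frac1{16}.$$

By consistency and Kirszbraun's theorem, there is a nonexpansive $g$ with $g(y^i)=g^i$ for all $i$ and $g(y(\sigma))=g^*$. Complete the orthonormal system $(e_j)$ by vectors orthogonal to all the $x^i$. This is possible because $N+2R\ell\le5N$.

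The resulting operator agrees with all our answers. By Lemma 4.3 and $\Theta\le\ell^2\le4N^2/R^2$,

$$\epsilon(\hat z)\ge\frac1{1024R}\ge\frac{L\Theta R}{28672\,N^2}.$$

Since $R\ge\min\{N,m/(4k)\}$, the theorem follows in this case.

*The case $m<2k$.* Here $(m+1)/\ln N\le O(1)$, and the classical bound for quadratic minimization suffices. We recall its proof. Take $\ell=N+1$, let $X$ and $Y$ have radii $\ell$ and $1$, and use a single chain with

$$\phi(x)=\tfrac12(1-b)^2+\tfrac12|d|^2,\qquad F=(\nabla\phi,0).$$

Choose $e_1,\dots,e_\ell$ as above, treating the output as query $N+1$. The answer to query $i$ again involves only $e_1,\dots,e_i$. The output has $\xi_\ell=0$, so $\phi(\hat x)\ge1/4$ by (4.1). The quadratic $\phi$ vanishes at $x^*=\sqrt\ell\sum_je_j\in X$. Testing at the midpoint of $\hat z$ and $(x^*,0)$ gives

$$\epsilon(\hat z)\ge\frac{\phi(\hat x)}2\ge\frac18\ge\frac{L\Theta}{56(N+1)^2}.\qquad\square$$

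## 5. An implementable version for saddle point problems

When values of $f$ are available, the averaged prox-function is not needed. The two blocks can then be linked through a single level, as in level methods [7, 8]. Smoothness in $y$ also becomes unnecessary.

Let $f$ be continuous and convex-concave on $X\times Y$. Here $X$ is convex and compact, and $Y\subset\mathbf R^m$, $m\ge1$, is a convex body. Assume that $f'_x(\cdot,y)$ is $L$-Lipschitz for every $y$. In this section $\omega,\alpha,\Theta$ refer to a prox-function on $X$ with starting point $x^{\rm in}$, and

$$D_\omega(x,c)=\omega(x)-\omega(c)-\langle\omega'(c),x-c\rangle.$$

The oracle returns $f$, $f'_x$ and a supergradient $f'_y$. We assume that a number $\mathcal V$ is known such that, for all arguments,

$$|\langle f'_x(z),x-x'\rangle|\le\mathcal V,\qquad|\langle f'_y(z),y-y'\rangle|\le\mathcal V.$$

Fix $0<\epsilon\le\mathcal V$ and $\eta=\epsilon/(4\mathcal V)$. We use a cutting plane method on $Y$. It proposes points $y_t\in Y$ and receives vectors $h_t$. We require that after $T$ steps the set

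$$\{y\in Y:\langle h_t,y-y_t\rangle>0,\ t\le T\}$$

contain no translate of $\eta Y$. Both the center of gravity method [15] and the inscribed ellipsoid method [19] achieve this with $T=O(1)m\ln(1/\eta)$. It follows that

$$\max_{y\in Y}\min_{t\le T}\langle h_t,y-y_t\rangle\le\epsilon/4\tag{5.1}$$

whenever the $h_t$ are supergradients returned by the oracle. Indeed, if the minimum exceeded $\eta\mathcal V=\epsilon/4$ at a point $u$, the set above would contain $u+\eta(Y-u)$.

**Theorem 5.1.** *Under the assumptions of this section, a pair with $\epsilon_f(\hat x,\hat y)\le\epsilon$ can be found with*

$$O(1)\left[m\ln^2\frac{4\mathcal V}\epsilon+\sqrt{\frac{mL\Theta}{\alpha\epsilon}\ln\frac{4\mathcal V}\epsilon}\right]$$

*oracle calls and prox-mappings on $X$. Apart from vector operations, the remaining work consists of $O(1)\ln(4\mathcal V/\epsilon)$ runs of the cutting plane method, each followed by at most one computation of optimal dual weights in (5.1).*

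*Proof.* For a fixed $y$ and a center $c\in X$, a *run* is the following accelerated method [1, 20]. Put $x_0=c_0=c$, $a_j=\alpha j/(2L)$, $A_j=\sum_{i\le j}a_i$ and $\tau_j=a_j/A_j$, and iterate

$$\begin{aligned}
u_j&=(1-\tau_j)x_{j-1}+\tau_jc_{j-1},\\
c_j&=\operatorname*{argmin}_{x\in X}\left[a_j\langle f'_x(u_j,y),x\rangle+D_\omega(x,c_{j-1})\right],\\
x_j&=(1-\tau_j)x_{j-1}+\tau_jc_j.
\end{aligned}$$

Let $\phi_j$ be the linearization of $f(\cdot,y)$ at $u_j$. Since $La_j^2\le\alpha A_j$, smoothness and the optimality condition for $c_j$ give, for all $x\in X$,

$$\begin{aligned}
A_jf(x_j,y)-A_{j-1}f(x_{j-1},y)&\le a_j\phi_j(c_j)+D_\omega(c_j,c_{j-1})\\
&\le a_jf(x,y)+D_\omega(x,c_{j-1})-D_\omega(x,c_j).
\end{aligned}$$

Summing, we get

$$A_j[f(x_j,y)-f(x,y)]\le D_\omega(x,c_0)-D_\omega(x,c_j),\qquad A_j\ge\frac{\alpha j^2}{4L}.\tag{5.2}$$

The algorithm maintains points $\hat x,\hat y$ and bounds

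$$f^-\le\min_xf(x,\hat y)\le\max_yf(\hat x,y)\le f^+.$$

Initially $(\hat x,\hat y)$ is arbitrary and $f^\pm=f(\hat x,\hat y)\pm\mathcal V$. As long as $\Delta=f^+-f^->\epsilon$, we perform the following stage with the level $v=(f^++f^-)/2$.

*Stage.* Restart the cutting plane method and set $c=x^{\rm in}$. For $t=1,\dots,T$, perform a run with $y=y_t$ from the current center $c$. Call its iteration $j\ge1$ *accepted* if $f(x_j,y_t)>v$, and let $j_t$ count the accepted iterations. The run ends at its first rejected iteration. At that moment, put

$$x^t=x_{j_t+1},\qquad h_t=f'_y(x^t,y_t),\qquad c=c_{j_t},$$

and pass $h_t$ to the cutting plane method. The stage is interrupted as soon as $\sum_tA_{j_t}\ge4\Theta/\Delta$, where the sum includes the current run.

Suppose that the stage is interrupted. Each run starts from the last accepted center, so the inequalities (5.2) telescope:

$$\sum_tA_{j_t}[v-f(x,y_t)]\le\Theta\qquad\forall x\in X.$$

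Let $\hat y$ be the average of the $y_t$ with weights proportional to $A_{j_t}$. By concavity, $\min_xf(x,\hat y)\ge v-\Delta/4$, and we set $f^-=v-\Delta/4$.

Suppose instead that all $T$ runs are completed. By (5.1) and the minimax theorem, there are weights $\lambda_t\ge0$, summing to one, with $\sum_t\lambda_t\langle h_t,y-y_t\rangle\le\epsilon/4$ on $Y$. For $\hat x=\sum_t\lambda_tx^t$ and all $y\in Y$,

$$f(\hat x,y)\le\sum_t\lambda_t\left[f(x^t,y_t)+\langle h_t,y-y_t\rangle\right]\le v+\Delta/4.$$

We set $f^+=v+\Delta/4$.

In both cases $\Delta$ is multiplied by $3/4$. Before the last accepted iteration of a stage we have $\sum_tA_{j_t}<4\Theta/\Delta$, and hence $\sum_tj_t^2\le16L\Theta/(\alpha\Delta)$. By the Cauchy–Schwarz inequality, a stage has at most

$$T+1+4\sqrt{\frac{TL\Theta}{\alpha\Delta}}$$

iterations. Each uses two oracle calls and one prox-mapping. There are at most $O(1)\ln(4\mathcal V/\epsilon)$ stages, and the square root terms form a geometric progression with $\Delta>\epsilon$ throughout. Summing over the stages proves the theorem. □

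## 6. Examples

**Example 1: the maximum of smooth functions.** The last application in Section 5 of [13] is the minimization of $\max_{i\le n}f_i(x)$ over $X$, where the $f_i$ are convex with $L$-Lipschitz gradients. It is the saddle point problem for $f(x,y)=\sum_iy_if_i(x)$, with $y$ in a simplex of dimension $m=n-1$. An oracle call requires the values $f_i(x)$ and the gradient of one weighted sum of the $f_i$.

Up to logarithms, Theorem 5.1 solves this problem with $n+\sqrt{nL\Theta/(\alpha\epsilon)}$ calls. The Lipschitz constants of the functions $f_i$ themselves enter only through $\ln\mathcal V$, whereas in the estimate for Mirror Prox they multiply $1/\epsilon$.

**Example 2: monotone games with one large player.** Consider a game in which the partial gradients of the players' losses, each taken in that player's own variables, form a monotone Lipschitz operator. The game need not be zero-sum, and the players may share convex constraints. Suppose that all players but one control $m$ variables in total.

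The operator is potential along the variables of the remaining player, the potential being that player's loss. Theorem 3.2 therefore gives the rate (3.2) for the associated v.i. The dimension of the large player enters only through $L\Theta/\alpha$.
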